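# Modifying the inertia of a matrix with a limited number of branches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Higham and Cheng found the smallest perturbation, in any unitarily invariant norm, of the $n\times n$ leading block of a nonsingular real symmetric matrix that removes $k$ negative eigenvalues. Their formula is discontinuous when $k$ is less than the number $p$ of negative eigenvalues of the leading block of the inverse. We ask how closely the minimal norm can be approached by a rule made up of $b$ continuous branches. For $k=1$ we show that the infimum of the worst-case ratio is the norm of a projector whose rank $r$ does not depend on the norm; in the Frobenius norm it is $\sqrt r$. One branch gives $r=p$. If $p\ge2$, then $r=1$ requires at least $n-1$ branches, and $n$ suffice. For fixed $p$ and $b\ge4$ and all sufficiently large $n$, the rank $r$ is the largest integer not exceeding $p$ that is 1, 2 or twice a prime power. The lower bounds extend to every $k$. In the Schatten norms the extensions are exact for $b=1$ and, when $n$ is large, for $b\ge5$.

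*AMS classification:* 65F15; 15A60; 55M30

*Keywords:* Inertia; Matrix nearness problem; Unitarily invariant norm; Topological complexity

## 1. Introduction

An iterative method that repairs a matrix at each step needs a rule for making the repair. One would like the repair to be small, and one would like nearby matrices to receive nearby repairs. For a convex target set in the Frobenius norm, projection achieves both aims. Many matrix nearness problems [13] have nonconvex targets, and then the two aims can conflict.

We measure this conflict for the problem, solved by Higham and Cheng [11], of perturbing the $n\times n$ block $H$ of a nonsingular symmetric matrix

$$C=\begin{bmatrix}H&A\\A^T&-D\end{bmatrix}$$

so that $k$ negative eigenvalues become nonnegative. They give two solutions. The first is optimal in every unitarily invariant norm, but it can jump when two eigenvalues cross. The second, a multiple of the identity, is continuous, but its optimality is a property of the 2-norm. We determine how far the merits of the two can be combined, even by a rule that may switch among several continuous formulas.

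Section 2 defines rules and their branches and discusses earlier work. In Section 3 we introduce an integer that describes how a subspace can be covered by continuous matrices of low rank, and in Section 4 we find its value in large dimension when there are at least four branches. Section 5 contains the main result: for $k=1$ this integer determines the best performance in every unitarily invariant norm. It follows that whether a fixed number of branches can help in all dimensions depends on the prime factorization of the number of competing eigenvalues. Section 6 treats general $k$, with lower bounds for all these norms and, for one branch or for at least five in large dimension, matching upper bounds for the Schatten norms. Consequences for algorithms and the limits of the results are discussed in Section 7.

## 2. Modification rules and their branches

Matrices are real unless stated otherwise. For symmetric $X$, we write $\lambda_i(X)$ for the $i$th *largest* eigenvalue and $i_-(X)$ for the number of negative eigenvalues. The pseudoinverse is $X^\dagger$, and $X_+$ is obtained from $X$ by replacing its negative eigenvalues by zero. Projectors are orthogonal.

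Let $\|\cdot\|$ be a unitarily invariant norm on $\mathbb R^{n\times n}$. We denote by $\phi_r$ the norm of a projector of rank $r$, and scale the norm so that $\phi_1=1$. Thus $\phi_r=r^{1/t}$ in the Schatten $t$-norm and $\phi_r=\sqrt r$ in the Frobenius norm. In the 2-norm, by which we mean the spectral norm, $\phi_r=1$. The singular values of any $E$ satisfy

$$\sigma_r(E)\le\|E\|/\phi_r. \tag{2.1}$$

Fix integers $1\le k\le p\le n$ and $m\ge0$, and put

$$s=p-k+1.$$

Let $\mathcal C$ be the set of nonsingular symmetric $C$ of order $n+m$ for which $G=C^{-1}(1{:}n,1{:}n)$ has exactly $p$ negative eigenvalues. Write these as $-1/\mu_i$, where $0<\mu_1\le\dots\le\mu_p$, with orthonormal eigenvectors $u_i$. A symmetric $E\in\mathbb R^{n\times n}$ is *feasible* for $C$ if

$$i_-\bigl(C+(E\oplus0_m)\bigr)\le i_-(C)-k.$$

Let $\psi(C)$ be the least norm of a feasible matrix. When $m=0$ the whole of $C$ may be perturbed. The following facts are from [11], Lemma 6.1 and Theorems 5.1, 6.2 and 6.3.

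**Theorem 2.1** (Higham and Cheng). *Let $C\in\mathcal C$. If $V\in\mathbb R^{n\times k}$ and $V^TGV\preceq-I$, then $VV^T$ is feasible, and hence so is every $E\succeq VV^T$. In every unitarily invariant norm, $\psi(C)$ is attained by*

$$E=\sum_{i=1}^k\mu_iu_iu_i^T. \tag{2.2}$$

*In the 2-norm it is also attained by $\mu_kI$.*

For example, take $m=0$, $k=1$ and $C=-\operatorname{diag}(1,1+\tau)$. Then (2.2) is $\operatorname{diag}(1,0)$ for $\tau>0$ and $\operatorname{diag}(0,1+\tau)$ for $-1<\tau<0$, so it jumps at $\tau=0$.

A *rule* is a map $F$ that assigns a feasible matrix to each $C\in\mathcal C$. It has *$b$ branches* if $\mathcal C$ is the union of $b$ sets on each of which the restriction of $F$ is continuous. Nothing is assumed about these sets. Our subject is

$$\rho_b=\inf_{F\text{ with }b\text{ branches}}\ \sup_{C\in\mathcal C}\frac{\|F(C)\|}{\psi(C)}.$$

The rule $\mu_kI$ shows that $\rho_1\le\phi_n$. We know of no earlier nontrivial lower bounds for $\rho_b$, but our methods draw on three lines of work.

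1. Smale [15] bounded the number of branches needed to approximate the roots of a polynomial, using the genus and cup product estimates of Schwarz [14]. Vassiliev [16] obtained sharp results when the degree is a prime power. We use their model, and Theorem 3.2 uses their type of argument.

2. Dol'nikov and Karasev [10] showed that a continuous field of quadratic forms on the $j$-dimensional subspaces of $\mathbb R^n$ is somewhere scalar if $j$ is twice a prime power and $n$ is large. They relied on a Borsuk–Ulam theorem for groups of prime power order [3,4]. Theorem 4.1 is their argument applied in our setting. Burago, Ivanov and Tabachnikov [6] showed that the statement about quadratic forms fails for odd $j\ge3$.

3. Equivariant maps of degree zero for the rotation group go back to Conner and Montgomery [8]. Avvakumov, Karasev and Skopenkov [1] and Avvakumov and Kudrya [2] built such maps for symmetric groups from binomial coefficients, and used them to remove obstructions in all dimensions. Lemma A.3 adapts this method to the orthogonal group.

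The contributions here are the exact reduction of the nearness problem to a single integer, the explicit bounds of Section 3, and the four-branch construction that makes the lower bound in large dimension exact.

## 3. Systems of low rank matrices

Let $\mathcal X(n,s)$ be the compact set of pairs $(P,N)$ of $n\times n$ matrices in which $P$ is a projector of rank $s$ and

$$N\succeq0,\qquad\operatorname{trace}N=1,\qquad PN=N.$$

In the application, $P$ describes the eigenvectors that compete to be moved, and the range of $N$ contains those that are nearly cheapest.

A *$(b,r)$-system* consists of $b$ continuous maps $Y_1,\dots,Y_b$ from $\mathcal X(n,s)$ to the positive semidefinite $n\times n$ matrices such that, at every point,

$$\operatorname{range}Y_j\subseteq\operatorname{range}N,\qquad\operatorname{rank}Y_j\le r,\qquad Y_1+\dots+Y_b\ne0.$$

Let $r(n,s,b)$ be the least $r$ for which such a system exists.

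**Lemma 3.1.** *For $1\le s\le n$ and $b\ge1$,*

$$\lceil s/b\rceil\le r(n,s,b)\le\min\{s,\lceil n/b\rceil\}.$$

**Proof.** Write $I=\Pi_1+\dots+\Pi_b$, where the $\Pi_j$ are diagonal projectors of rank at most $\lceil n/b\rceil$. The matrices $Y_j=N\Pi_jN$ have sum $N^2\ne0$, which gives the upper bound.

For the lower bound we may assume $s\ge2$. Take a $(b,r)$-system and fix $P$. The admissible $N$ form a compact convex set $\Delta$, whose relative boundary consists of the matrices of rank less than $s$. Define $f:\Delta\to\Delta$ by

$$f(N)=\sum_jY_j\Big/\operatorname{trace}\sum_jY_j.$$

If $N$ is on the boundary then so is the segment from $N$ to $f(N)$, because $\operatorname{range}f(N)\subseteq\operatorname{range}N$. Hence $f$ has degree one and is onto. At some point, therefore, $\sum_jY_j$ has rank $s$, and so $br\ge s$. □

The lemma is exact when $b=1$ or $s=n$. In general its lower bound ignores the motion of $P$, and the next result shows that this motion matters.

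**Theorem 3.2.** *If $2\le s\le n$ and $r(n,s,b)=1$, then*

$$b\ge s+2\lfloor(n-s)/2\rfloor\ge n-1.$$

**Proof.** Let $B$ be the smooth quadric $\{[w]\in\mathbb{CP}^{n-s+1}:w^Tw=0\}$, which has complex dimension $n-s$. Its hyperplane class $x\in H^2(B;\mathbb Q)$ satisfies $x^i\ne0$ for $0\le i\le n-s$. To $[w]$ we attach the $s$-dimensional subspace

$$V_w=\operatorname{span}(\operatorname{Re}w,\operatorname{Im}w)\oplus\mathbb R^{s-2}\subseteq\mathbb R^n,$$

with projector $P_w$. Its complexification is $\mathbb Cw\oplus\mathbb C\bar w\oplus\mathbb C^{s-2}$.

Let $\widetilde B$ be the bundle of complex lines in these complexifications, let $L$ be its tautological line bundle, and put $h=c_1(L^*)$. By the projective bundle theorem [5], $H^*(\widetilde B;\mathbb Q)$ is free over $H^*(B;\mathbb Q)$ with basis $1,h,\dots,h^{s-1}$, and $h^{s-2}(h^2-x^2)=0$. With $i=\lfloor(n-s)/2\rfloor$ we obtain

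$$h^{s-1+2i}=h^{s-1}x^{2i}\ne0. \tag{3.1}$$

Now take a $(b,1)$-system. For a line $[z]$ over $[w]$, let $N=\operatorname{Re}(zz^*)/z^*z$. This matrix depends only on the line, and its range is spanned by $\operatorname{Re}z$ and $\operatorname{Im}z$. The expressions

$$g_j(z)=z^TY_j(P_w,N)z$$

define sections of $(L^*)^{\otimes2}$. At each point some $Y_j$ equals $yy^T$ with $0\ne y\in\operatorname{range}N$, and then $g_j(z)=(y^Tz)^2\ne0$. So the sum of $b$ copies of $(L^*)^{\otimes2}$ has a nowhere zero section, and its Euler class $(2h)^b$ vanishes. By (3.1), $b\ge s+2i$. □

The bound $n-1$ can be attained. If $n=4$ and $s=3$, then $P=I-vv^T$ for a unit quaternion $v$. The projectors $\Pi_1,\Pi_2,\Pi_3$ onto $\mathrm iv$, $\mathrm jv$ and $\mathrm kv$ depend only on $P$ and have sum $P$. The matrices $N\Pi_jN$ therefore form a $(3,1)$-system.

## 4. Systems in large dimension

Define

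$$\mathcal Q=\{1\}\cup\{2\ell^a:\ell\text{ prime},\ a\ge0\},\qquad q(s)=\max\{q\in\mathcal Q:q\le s\}.$$

The members of $\mathcal Q$ below 60 are

$$1,2,4,6,8,10,14,16,18,22,26,32,34,38,46,50,54,58.$$

We need two estimates:

$$q(s)\ge\frac{s+1}2,\qquad3\bigl(s-q(s)-1\bigr)\le q(s). \tag{4.1}$$

The first holds because $\mathcal Q$ contains the powers of 2. The second can be read from the list when $s<60$. For $s\ge60$ we use Nagura's theorem [12] that there is a prime strictly between $y$ and $6y/5$ for every integer $y\ge25$. Taking $y=\lfloor5s/12\rfloor$ gives $q(s)>5s/6$, which is enough.

**Theorem 4.1.** *For all $s,b\ge1$ there is an $n_0(s,b)$ such that $r(n,s,b)\ge q(s)$ whenever $n\ge n_0(s,b)$.*

**Proof.** The case $s=1$ is trivial, so let $q=q(s)=2d$ with $d=\ell^a$. Identify $\mathbb R^q$ with $\mathbb C^d$. Let $\Gamma\subset O(q)$ be generated by the cyclic shift of the $d$ coordinates and the diagonal matrices of $\ell^2$th roots of unity. The order of $\Gamma$ is a power of $\ell$. Its diagonal subgroup acts on the $d$ coordinate planes by inequivalent irreducible real representations, and the shift permutes these planes transitively. Hence $\Gamma$ acts irreducibly on $\mathbb R^q$.

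Let $K$ be the compact set of $b$-tuples of singular positive semidefinite $q\times q$ matrices whose traces sum to 1. The group $\Gamma$ acts on $K$ by conjugation. It has no fixed point, since the range of a nonzero member of a fixed tuple would be a proper invariant subspace.

Suppose that $\mathcal X(n,s)$ has a $(b,q-1)$-system. Let $\mathcal U$ be the set of $n\times q$ matrices with orthonormal columns whose last $s-q$ rows are zero. This Stiefel manifold is $(n-s-1)$-connected, and $\Gamma$ acts on it by $U\mapsto Ug^T$. Put

$$P=UU^T+(0\oplus I_{s-q}),\qquad N=UU^T/q,\qquad Z_j(U)=U^TY_j(P,N)U.$$

The $Z_j(U)$ are singular and not all zero, and $Z_j(Ug^T)=gZ_j(U)g^T$. Dividing by the sum of the traces gives an equivariant map $\mathcal U\to K$. Neither $\Gamma$ nor $K$ depends on $n$, so by Lemma A.2 no such map exists when $n$ is large. □

When $s\in\mathcal Q$, the theorem says that in large dimension $b$ matrices do no better than the single matrix $Y_1=N$. For every other $s$, four matrices achieve all the improvement that the theorem permits.

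**Theorem 4.2.** *For all $1\le s\le n$ we have $r(n,s,4)\le q(s)$.*

**Proof.** Let $q=q(s)$. By Lemma 3.1 we may assume $q<s$. No integer $j$ with $q<j\le s$ belongs to $\mathcal Q$. For each such $j$, Lemma A.3 provides self-adjoint operators $Z_1(V)$ and $Z_2(V)$ on every $j$-dimensional subspace $V\subseteq\mathbb R^n$, continuous in $V$ and never both scalar. With $c_i=\lambda_{q+1}(Z_i(V))$, put

$$R_i(V)=(Z_i(V)-c_iI_V)_+,\qquad S_i(V)=(c_iI_V-Z_i(V))_+,\qquad i=1,2,$$

and extend these operators by zero on $V^\perp$. They are not all zero, and

$$\operatorname{rank}R_i\le q,\qquad\operatorname{rank}S_i\le s-q-1.$$

Given $(P,N)$, write $\nu_i=\lambda_i(N)$ and $\nu_{n+1}=0$, and let

$$\chi_j=\max\{\nu_j-\nu_{j+1}-\nu_1/2,\ 0\},\qquad q<j\le s.$$

The gaps $\nu_i-\nu_{i+1}$ sum to $\nu_1$, so at most one $\chi_j$ is positive. Where $\chi_j>0$, the invariant subspace $V_j$ for the $j$ largest eigenvalues of $N$ is continuous in $N$ and lies in $\operatorname{range}N$. Define

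$$\begin{aligned}
Y_1&=(N-\nu_{q+1}I)_+,\\
Y_2&=\textstyle\sum_j\chi_jR_1(V_j),\\
Y_3&=\textstyle\sum_j\chi_jR_2(V_j),\\
Y_4&=N(\nu_{q+1}I-N)_++\textstyle\sum_j\chi_j\bigl(S_1(V_j)+S_2(V_j)\bigr),
\end{aligned}$$

omitting terms with $\chi_j=0$. The $R_i$ and $S_i$ are bounded, since Grassmannians are compact, so these maps are continuous. Their values are positive semidefinite, with ranges in $\operatorname{range}N$.

The first three have rank at most $q$. The first term of $Y_4$ involves only eigenvalues with $0<\nu_i<\nu_{q+1}$, of which there are at most $s-q-1$. Hence $\operatorname{rank}Y_4\le3(s-q-1)\le q$ by (4.1).

Finally, suppose that $Y_1$ and the first term of $Y_4$ both vanish. Then $N$ is a multiple of a projector of some rank $j$ with $q<j\le s$. Thus $\chi_j=\nu_1/2>0$, and one of $Y_2,Y_3,Y_4$ is nonzero. □

## 5. Modifying the inertia: One eigenvalue

We now pass from rules to systems and back. Both steps are stated for general $k$, for use in the next section.

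**Lemma 5.1.** *In every unitarily invariant norm, $\rho_b\ge\phi_r$, where $r=r(n-k+1,s,b)$.*

**Proof.** Since $\rho_b\ge1$ we may assume $r\ge2$. Suppose that a rule $F$ with $b$ branches satisfies $\|F(C)\|\le\rho\,\psi(C)$ on $\mathcal C$, where $\rho<\phi_r$. Choose $\theta$ with $\rho/\phi_r<\theta<1$. Then choose $\delta\in(0,1)$ so small that $\beta=\rho(1+k\delta)$ satisfies

$$\beta/\phi_r<\theta<1-2\delta\beta.$$

Let $n'=n-k+1$. For $x=(P,N)\in\mathcal X(n',s)$ put

$$M=N/\|N\|_2,\qquad M_\delta=(1-\delta)M+\delta P,$$

and define

$$H(x)=(-\delta I_{k-1})\oplus\bigl(I-P-(M_\delta^\dagger)^2\bigr),\qquad C(x)=H(x)\oplus(-I_m). \tag{5.1}$$

The matrix $M_\delta$ has the same range as $P$ and has 2-norm 1. Hence $C(x)$ is continuous in $x$ and belongs to $\mathcal C$, with $\mu_1=\dots=\mu_{k-1}=\delta$ and $\mu_k=1$. By Theorem 2.1, $E=F(C(x))$ satisfies $\|E\|\le\beta$. Let $E'(x)$ be its trailing principal submatrix of order $n'$.

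Feasibility gives $i_-(H(x)+E)\le s-1$, so $H(x)+E$ is not negative definite on the $s$-dimensional subspace $0\oplus\operatorname{range}P$. There is therefore a unit vector $y\in\operatorname{range}P$ such that $v=M_\delta y$ satisfies

$$v^TE'v\ge v^T(M_\delta^\dagger)^2v=1.$$

Thus $\lambda_1(M_\delta E'M_\delta)\ge1$. Since $\|M_\delta-M\|_2\le\delta$, it follows that $\lambda_1(ME'M)\ge1-2\delta\beta$. On the other hand, $\lambda_r(ME'M)\le\sigma_r(E)\le\beta/\phi_r$ by (2.1). Hence

$$\lambda_r(ME'M)<\theta<\lambda_1(ME'M). \tag{5.2}$$

The space $\mathcal X(n',s)$ is the union of $b$ sets on each of which $E'$ is continuous, and (5.2) is an open condition on the pair $(x,E')$. By Lemma A.1 there are an open cover $\mathcal O_1,\dots,\mathcal O_b$ and continuous symmetric matrices $E_j$ on $\mathcal O_j$ that satisfy (5.2) in place of $E'$. Take a partition of unity $\chi_j$ with supports in the $\mathcal O_j$, and set

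$$Y_j=\chi_j\,(ME_jM-\theta I)_+,$$

extended by zero outside $\mathcal O_j$. Since $\theta>0$, the range of $Y_j$ lies in that of $N$. By (5.2), $Y_j$ has rank at most $r-1$ and is nonzero wherever $\chi_j>0$. We have constructed a $(b,r-1)$-system, contrary to the definition of $r$. □

**Lemma 5.2.** *Let $\epsilon>0$, and let $\mathcal C'$ be the subset of $\mathcal C$ on which $\mu_{k-1}<\mu_k$, where $\mu_0=0$. On $\mathcal C'$ there is a rule with $b$ branches of the form*

$$F(C)=\sum_{i<k}\mu_iu_iu_i^T+(1+\epsilon)\mu_kY, \tag{5.3}$$

*where $Y\succeq0$, $\|Y\|_2=1$, $\operatorname{rank}Y\le r(n,s,b)$ and $\operatorname{range}Y\subseteq\operatorname{span}(u_k,\dots,u_p)$.*

**Proof.** The matrix

$$T=\sum_{i=1}^p\mu_iu_iu_i^T=\bigl((-G)_+\bigr)^\dagger \tag{5.4}$$

is continuous on $\mathcal C$, since $(-G)_+$ has constant rank there. The projector $P=\sum_{i=k}^pu_iu_i^T$ is continuous on $\mathcal C'$. So is the matrix $N$ obtained by scaling the nonzero matrix $((1+\epsilon)\mu_kP-PT)_+$ to have trace 1.

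Take a $(b,r(n,s,b))$-system. On the set where $j$ is the first index with $Y_j(P,N)\ne0$, use (5.3) with $Y=Y_j/\|Y_j\|_2$. This defines $b$ continuous branches.

To check feasibility, let $v$ be a unit vector with $Yv=v$. It lies in $\operatorname{range}N$, which is spanned by the $u_i$ with $i\ge k$ and $\mu_i<(1+\epsilon)\mu_k$. Hence $(1+\epsilon)\mu_k\,v^TGv\le-1$. For

$$V=\bigl[\sqrt{\mu_1}\,u_1,\ \dots,\ \sqrt{\mu_{k-1}}\,u_{k-1},\ \sqrt{(1+\epsilon)\mu_k}\,v\bigr],$$

the matrix $V^TGV$ is diagonal, with diagonal entries at most $-1$. Since $F(C)\succeq VV^T$, Theorem 2.1 applies. □

When $k=1$ the two lemmas meet.

**Theorem 5.3.** *Let $k=1$, $1\le p\le n$, $m\ge0$ and $b\ge1$. In every unitarily invariant norm,*

$$\rho_b=\phi_{r(n,p,b)}.$$

*In particular, the following hold.*

*(a) $\rho_1=\phi_p$, and $\rho_b\ge\phi_{\lceil p/b\rceil}$, with equality if $p=n$.*

*(b) $\rho_b=1$ if $b\ge n$, whereas $\rho_b\ge\phi_2$ if $p\ge2$ and $b\le n-2$.*

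*(c) If $n\ge n_0(p,b)$, then $\rho_b\ge\phi_{q(p)}$.*

*(d) If $b\ge4$, then $\rho_b\le\phi_{q(p)}$ for every $n$, with equality when $n\ge n_0(p,b)$.*

**Proof.** Here $s=p$, $\mathcal C'=\mathcal C$ and $\psi(C)=\mu_1$. The rule (5.3) has norm at most $(1+\epsilon)\mu_1\phi_{r(n,p,b)}$, and $\epsilon$ is arbitrary. Lemma 5.1 gives the reverse inequality. Parts (a)–(d) follow from Lemma 3.1 and Theorems 3.2, 4.1 and 4.2. □

To illustrate, here are some values for $k=1$ in the Frobenius norm.

| $p$ | 2 | 3 | 4 | 5 | 10 | 12 | 13 | 14 | 21 |
|---|---|---|---|---|---|---|---|---|---|
| $\rho_1^2$ | 2 | 3 | 4 | 5 | 10 | 12 | 13 | 14 | 21 |
| $\rho_4^2$ for $n=p$ | 1 | 1 | 1 | 2 | 3 | 3 | 4 | 4 | 6 |
| $\rho_b^2$ for fixed $b\ge4$ and large $n$ | 2 | 2 | 4 | 4 | 10 | 10 | 10 | 14 | 18 |

With 13 competing eigenvalues, four branches improve on every continuous rule in every dimension. With 14, no fixed number of branches gives any improvement once $n$ is large.

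## 6. Modifying the inertia: Several eigenvalues

For general $k$, the part played by $p$ passes to $s=p-k+1$.

**Theorem 6.1.** *Let $1\le k\le p\le n$ and $m\ge0$, and put $n'=n-k+1$.*

*(a) In every unitarily invariant norm, $\rho_b\ge\phi_{\lceil s/b\rceil}$. Moreover, $\rho_b\ge\phi_2$ if $s\ge2$ and $b\le n'-2$, and $\rho_b\ge\phi_{q(s)}$ if $n'\ge n_0(s,b)$.*

*(b) In the Schatten $t$-norm, $1\le t<\infty$, we have $\rho_1=s^{1/t}$, and this value is attained by*

$$F_0(C)=\sum_{i=1}^p\min(\mu_i,\mu_k)\,u_iu_i^T. \tag{6.1}$$

*(c) In the same norms, $\rho_b\le q(s)^{1/t}$ for $b\ge5$, with equality when $n'\ge n_0(s,b)$.*

**Proof.** Part (a) combines Lemma 5.1 with Lemma 3.1 and Theorems 3.2 and 4.1.

With $T$ as in (5.4), we have $F_0=T-(T-\mu_kI)_+$, so $F_0$ is continuous. It dominates (2.2) and is therefore feasible. Also

$$\frac{\|F_0(C)\|^t}{\psi(C)^t}=1+\frac{(s-1)\mu_k^t}{\mu_1^t+\dots+\mu_k^t}\le s. \tag{6.2}$$

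Together with (a), this proves (b).

For (c), use Lemma 5.2 with four branches on $\mathcal C'$. By Theorem 4.2,

$$\|F(C)\|^t\le\sum_{i<k}\mu_i^t+q(s)(1+\epsilon)^t\mu_k^t\le q(s)(1+\epsilon)^t\psi(C)^t.$$

On $\mathcal C\setminus\mathcal C'$ use $F_0$ as a fifth branch. There $\mu_{k-1}=\mu_k$, so the ratio in (6.2) is at most $(s+1)/2$, which is at most $q(s)$ by (4.1). Letting $\epsilon\to0$ gives the upper bound, and (a) gives equality. □

## 7. Consequences for algorithms

Consider a program in exact arithmetic that applies continuous operations and makes at most $d$ two-way tests on any input. The operations may include eigenvalues and continuous matrix functions, and the tests may be arbitrary. Such a program computes a rule with $2^d$ branches.

Let $k=1$ and $p\ge2$, and use the Frobenius norm. Theorem 5.3 shows that any guarantee better than $\sqrt2$ requires at least $\log_2(n-1)$ tests, however much continuous computation is done. Conversely, $\lceil\log_2n\rceil$ tests give the guarantee $1+\epsilon$. One forms $N$ as in Lemma 5.2, locates a nonzero column $y$ by bisection, and returns $(1+\epsilon)\mu_1yy^T/y^Ty$. With no tests, (6.1) is best possible, and it reduces the ratio $\sqrt n$ of the rule $\mu_1I$ to $\sqrt p$. Any guarantee better than $\sqrt{q(p)}$ requires a number of tests that tends to infinity with $n$.

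The lower bounds also hold for rules defined only on Karush–Kuhn–Tucker matrices, for which $D=0$, provided that $p\le n-m$ and $n$ is replaced by $n-m$. To see this, take $H(x)$ in (5.1) of order $n-m$, and use the blocks $H=H(x)\oplus0_m$ and $A=[\,0\ \ I_m\,]^T$. Then $G=H(x)^{-1}\oplus0_m$. By the proof of [11], Theorem 2.1, the perturbed matrix has $m+i_-(H(x)+E_{11})$ negative eigenvalues, where $E_{11}$ is the leading block of $E$ of order $n-m$. The proof of Lemma 5.1 now applies to $E_{11}$.

The obstruction concerns partial corrections, that is, $k<p$. If $k=p$, as when a nonsingular Karush–Kuhn–Tucker matrix is corrected until its projected Hessian is positive semidefinite, then (2.2) is already continuous.

Some questions remain. Our proof gives no explicit value of $n_0(s,b)$, and the four-branch rule is an existence result rather than a practical method. For $s\notin\mathcal Q$ and $b=2$ or 3, we have shown only that $r(n,s,b)$ lies between $q(s)$ and $s$ for large $n$. For $1<k<p$, we have not determined $\rho_b$ for general unitarily invariant norms.

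## Appendix A

The first lemma is a standard partition of unity argument. It is the reason that no regularity is needed in the definition of a branch.

**Lemma A.1.** *Let $X$ be a metric space, let $\Omega\subseteq X\times\mathbb R^d$ be open, and let $f$ be a continuous map on a subset $X_0\subseteq X$ whose graph lies in $\Omega$. Then there is a continuous map on an open set containing $X_0$ whose graph lies in $\Omega$.*

**Proof.** Write $B(\cdot,\cdot)$ for open balls. For $a\in X_0$ choose $0<\delta_a\le\eta_a$ such that

$$B(a,\eta_a)\times B(f(a),\eta_a)\subseteq\Omega,\qquad f\bigl(X_0\cap B(a,2\delta_a)\bigr)\subseteq B(f(a),\eta_a).$$

On the union of the balls $B(a,\delta_a)$ take a subordinate locally finite partition of unity $\chi_a$, and put $g=\sum_a\chi_af(a)$. Given $x$, let $a_0$ maximize $\delta_a$ among the $a$ with $\chi_a(x)>0$. All these $a$ lie in $B(a_0,2\delta_{a_0})$, so $g(x)\in B(f(a_0),\eta_{a_0})$ by convexity. Since $x\in B(a_0,\eta_{a_0})$, we have $(x,g(x))\in\Omega$. □

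The second lemma is known; see [3,4,10]. We derive the form we need from Carlsson's theorem.

**Lemma A.2.** *Let a finite group $\Gamma$, whose order is a power of the prime $\ell$, act without a fixed point on a compact metric space $K$. There is a $\kappa$ such that no $\kappa$-connected $\Gamma$-space has an equivariant map to $K$.*

**Proof.** Let $\mathcal B(\Gamma)$ be the Burnside ring of virtual finite $\Gamma$-sets, and let $J$ be the ideal of elements of cardinality zero. The *marks* of an element are its numbers of points fixed by the subgroups of $\Gamma$, taken up to conjugacy. They embed $\mathcal B(\Gamma)$ as a subring of finite index in a product of copies of $\mathbb Z$ [9]. So there is an element $\xi$ whose mark is nonzero at $\Gamma$ and zero at every proper subgroup. All powers of $\xi$ are nonzero, and $\xi$ restricts to zero in the Burnside ring of every proper subgroup. Every mark is congruent to the cardinality modulo $\ell$. Hence the marks of elements of $J^i$ are divisible by $\ell^i$, and $\bigcap_iJ^i=0$.

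A principal $\Gamma$-bundle over a space $B$ defines a ring homomorphism from $\mathcal B(\Gamma)$ to the unreduced stable cohomotopy ring $\pi^0(B)$, by taking transfers of the associated finite coverings. This homomorphism is natural in $B$. If the structure group reduces to a subgroup $\Lambda$, it factors through restriction to $\mathcal B(\Lambda)$.

Let $\mathcal E_\kappa\to B_\kappa$ be the universal bundle over the $\kappa$-skeleton of a classifying space with finite skeleta, and let $\alpha_\kappa$ be the corresponding homomorphism. Carlsson's theorem [7] states that these maps identify the $J$-adic completion of $\mathcal B(\Gamma)$ with $\varprojlim\pi^0(B_\kappa)$.

By compactness, $K$ is covered by finitely many invariant open sets, say $c$, each of which retracts equivariantly onto an orbit $\Gamma/\Lambda$ with $\Lambda\ne\Gamma$. Since $\xi^c$ is nonzero in the completion, we can choose $\kappa$ with $\alpha_\kappa(\xi)^c\ne0$.

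Any $\kappa$-connected $\Gamma$-space receives an equivariant map from $\mathcal E_\kappa$. If it also mapped to $K$, then $B_\kappa$ would be covered by $c$ open sets over each of which the structure group reduces to a proper subgroup. The class $\alpha_\kappa(\xi)$ would vanish on each of these sets, so its $c$th power would be zero. This is a contradiction. □

**Lemma A.3.** *Let $1\le j\le n$ with $j\notin\mathcal Q$. One can assign continuously to each $j$-dimensional subspace $V\subseteq\mathbb R^n$ two self-adjoint operators on $V$ that have trace zero and are not both zero.*

**Proof.** Let $W$ be the space of symmetric $j\times j$ matrices of trace zero, and let $\Sigma$ be the unit sphere of $W\oplus W$ in the Frobenius norm. The group $O(j)$ acts on $\Sigma$ by conjugation. We first construct an equivariant map $f:\Sigma\to\Sigma$ of degree zero.

For $0<i<j$, let $\mathcal M_i\subset\Sigma$ consist of the normalized pairs $(\Pi-(i/j)I,\,0)$, where $\Pi$ is a projector of rank $i$. These orbits are disjoint compact submanifolds. Let $\mathbb T=SO(2)^{\lfloor j/2\rfloor}$ be the standard maximal torus. The points of $\mathcal M_i$ fixed by $\mathbb T$ correspond to its invariant subspaces of dimension $i$, so their number $e_i$ is finite.

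If $j$ is odd, then $j\ge3$ and $e_1=1$. Otherwise $j=2d$, where $d>1$ is not a prime power, and $e_{2i}=\binom di$. For any prime $\ell$, let $\ell^a$ be the largest power of $\ell$ dividing $d$. Then $\ell^a<d$, and $\ell$ does not divide $\binom d{\ell^a}$, by Lucas's theorem. In both cases the $e_i$ have no common factor, so there are integers $a_i$ with

$$\sum_ia_ie_i=1.$$

Take disjoint closed tubular neighbourhoods of the $\mathcal M_i$ of small radius $\eta$. A point of the $i$th tube has the form $y\cos\theta+u\sin\theta$, where $y\in\mathcal M_i$, $0\le\theta\le\eta$, and $u$ is a unit vector tangent to $\Sigma$ and normal to $\mathcal M_i$ at $y$. Choose a smooth function $\gamma_i$ that equals $a_i\pi$ near 0 and satisfies $\gamma_i(\theta)=\theta$ near $\eta$. Let $f$ be the identity outside the tubes, and inside the $i$th tube put

$$f(y\cos\theta+u\sin\theta)=y\cos\gamma_i(\theta)+u\sin\gamma_i(\theta).$$

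This map is smooth and equivariant.

The fixed set $\Sigma^{\mathbb T}$ is a sphere of odd dimension $\nu=2\dim W^{\mathbb T}-1$. The fixed points in $\mathcal M_i$ are isolated, so at each of them the tangent space of $\mathcal M_i$ has no nonzero fixed vector and is orthogonal to $\Sigma^{\mathbb T}$. Hence $\Sigma^{\mathbb T}$ meets the $i$th tube in $e_i$ geodesic balls, on which $(\theta,u)$ are polar coordinates. On one such ball, the integrals of the volume form pulled back by $f$ and by the identity differ by

$$-\operatorname{vol}(S^{\nu-1})\int_0^{a_i\pi}\sin^{\nu-1}\gamma\,d\gamma=-a_i\operatorname{vol}(S^\nu),$$

because $\nu-1$ is even. The restriction of $f$ to $\Sigma^{\mathbb T}$ therefore has degree $1-\sum_ia_ie_i=0$.

For every large prime $\ell$, the torus has a subgroup of order $\ell$ whose fixed set is $\Sigma^{\mathbb T}$. The degree of a self-map of a sphere that is equivariant under a linear action of such a group is congruent modulo $\ell$ to its degree on the fixed sphere [9]. Thus $\deg f=0$, and $f$ is homotopic to a constant.

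The pairs we seek are given by a section of the bundle with fibre $\Sigma$ associated with the tautological bundle over the Grassmannian. By equivariance, $f$ acts on each fibre. Give the Grassmannian a finite cell structure, choose a section on the vertices, and suppose that a section has been constructed on the $i$-skeleton. Replace it by its composition with $f$. In an orthonormal trivialization over any $(i+1)$-cell, the new boundary values factor through $f$. They are therefore null-homotopic and extend over the cell. After finitely many steps we have a global section. □
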